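\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cK}{{\cal K}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cV}{{\cal V}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Sharp strong laws for probability forecasting\\
with an information matrix of prescribed growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kumon, Li, Takemura and Takeuchi proved two strong laws for the probability
forecasting game with side information, $\cV_n^{-1}\cS_n\to0$ and
$\limsup_n \cS_n'\cV_n^{-1}\cS_n/\log\det\cV_n\le1$. They assumed bounded side
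information and an information matrix $\cV_n$ diverging with a bounded condition
number. We replace the bound on the condition number by prescribed growth.
For the first law we prescribe the order of the increments of the Cholesky pivots
of $\cV_n$, each pivot diverging with bounded one-step ratios. We give a necessary
and sufficient condition for forcing the law in the last coordinate and, under a
separation condition, in all coordinates. It can hold when the Lai--Wei condition
fails by any margin.
For the second law we keep the side information bounded and let the eigenvalues be
rapidly or regularly varying in $\log\det\cV_n$, the finite indices $\gamma_k$
being positive and distinct. Then the best bound on the lower limit and on the
logarithmic average of the ratio is
\[
1-\prod_{k}\Big(\frac{\gamma_k-1}{\gamma_k+1}\Big)^2 ,
\]
and a correct forecaster attains it as an almost sure limit. It is also the best
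bound on the upper limit if at most one index is finite. For any number of finite
indices, the constant $1$ for the upper limit can be lowered if and only if no
index equals $1$.
\end{abstract}

\noindent
{\it Keywords and phrases:} \
adaptive design, game-theoretic probability, Hardy's inequality,
Lai--Wei condition, M\"untz's formula, self-normalized martingale.

\section{Introduction}
\label{sec:intro}

This paper concerns the strong law of large numbers in a betting game against a
probability forecaster, in the sense of Shafer and Vovk \cite{SV}. Each day the
forecaster gives a probability $p_n$ for a binary outcome $x_n$, together with a
vector $c_n\in\R^d$ of side information. The forecasts can be checked by a
logistic regression of $x_n$ on $c_n$, with the log odds of $p_n$ as an offset.
At the null hypothesis the score and the information matrix are
\[
\cS_n=\sum_{i=1}^n c_i(x_i-p_i),\qquad \cV_n=\sum_{i=1}^n c_ic_i'\,p_i(1-p_i).
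\]
Let $\lambda_{1,n}\ge\dots\ge\lambda_{d,n}$ be the eigenvalues of $\cV_n$.
Kumon, Li, Takemura and Takeuchi \cite{KLTT} showed that a Bayesian logistic
betting strategy weakly forces both
\begin{equation}
\label{eq:usual}
\lim_n\cV_n^{-1}\cS_n=0
\end{equation}
and
\begin{equation}
\label{eq:precise}
\limsup_n\frac{\cS_n'\cV_n^{-1}\cS_n}{\log\det\cV_n}\le1
\end{equation}
under three conditions: i) $\lambda_{d,n}\to\infty$,
ii) $\lambda_{1,n}/\lambda_{d,n}$ is eventually bounded, and iii) $c_n$ is bounded.
Condition ii) is in the hands of the forecaster. For the side information
$c_n=(1,\log(p_n/(1-p_n)))'$ used in \cite{KLTT}, it fails whenever the forecasts
converge in $(0,1)$. How far can \eqref{eq:usual} and \eqref{eq:precise} be
improved if ii) is replaced by a description of the growth of $\cV_n$?

The law \eqref{eq:usual} is the strong consistency of a least squares estimate.
When $\cV_n$ is non-random, i) is enough (\cite{LRW}, \cite{DS}). For adaptive
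designs Lai and Wei \cite{LW} gave the sufficient condition
$\log\lambda_{1,n}=o(\lambda_{d,n})$, together with an example of inconsistency in
which the two sides have the same order. Sufficient conditions for single
coordinates are in \cite{LW2}. Bounds of the type \eqref{eq:precise} go back to
\cite{LW}, \cite{Wei} and \cite{dlP}, and a game-theoretic one under the Lai--Wei
condition is in \cite{SOS}. The sharpest general bound that we know is due to Janz
\cite{Janz}, who improved a result of Whitehouse, Wu and Ramdas \cite{WWR}. For
bounded increments, under i) and $\log\det(\cV_n/\lambda_{d,n})=o(\lambda_{d,n})$,
it allows the denominator in \eqref{eq:precise} to be replaced by
$2\log\log\lambda_{d,n}+\log\det(\cV_n/\lambda_{d,n})$. Lower bounds for
worst-case adaptive designs appear in \cite{Kha}, \cite{Lat}, \cite{WWR} and
\cite{CQRZ}. These results do not say which growth patterns of $\cV_n$ guarantee
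\eqref{eq:usual}, or which constant in \eqref{eq:precise} belongs to a given
pattern.

We give two results of this kind. In Theorem \ref{thm:usual} we prescribe the
order of the increments of the Cholesky pivots of $\cV_n$, each pivot diverging
with bounded one-step ratios. We obtain a necessary and sufficient condition for
forcing \eqref{eq:usual} in the last coordinate and, under a separation condition,
in all coordinates. For example, if $d=2$ and the increments of the two pivots are
of order $1$ and $a_n$, the condition is
\begin{equation}
\label{eq:planar}
\sum_{i\le n}\sqrt{a_i/i}=o\Big(\sum_{i\le n}a_i\Big).
\end{equation}
It can hold with $\lambda_{1,n}$ of order $n$ and $\lambda_{2,n}$ diverging as
slowly as we please.

In Theorems \ref{thm:main} and \ref{thm:example} we assume i) and iii), and we let
each eigenvalue be a rapidly or regularly varying function of $\log\det\cV_n$, the
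finite indices being positive and distinct. A typical case has some eigenvalues of
order $n$ and the others asymptotically proportional to $(\log n)^{\gamma_k}$.
As soon as one index is finite, the denominator of \cite{Janz} is asymptotic to
$\log\det\cV_n$, so that it gives at best the constant $1$. We show that the exact
constant for the lower limit and for the logarithmic average is
$1-\prod_k((\gamma_k-1)/(\gamma_k+1))^2$. With a single finite index $\gamma$ the
exact constant in \eqref{eq:precise} itself is $4\gamma/(1+\gamma)^2$. Thus the
constant is not monotone in the conditioning of $\cV_n$: it is largest at the
Lai--Wei boundary $\gamma=1$, and it tends to $0$ on both sides. With any number
of finite indices, the constant $1$ in \eqref{eq:precise} can be lowered if and
only if none of them equals $1$.

Our lower bounds use correct forecasts, and so they hold against every betting
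strategy. The matching upper bounds use mixtures of elementary strategies, not the
logistic strategy of \cite{KLTT}.

Section \ref{sec:formulation} sets up the game and collects some recursions.
Section \ref{sec:usual} treats \eqref{eq:usual} and Section \ref{sec:precise}
treats \eqref{eq:precise}. Examples follow in Section \ref{sec:examples}, and
Section \ref{sec:summary} lists what remains open.

\section{Formulation of the game and preliminary results}
\label{sec:formulation}

We use the game of \cite{KLTT}.

\begin{quote}
{\sc Binary Probability Forecasting With Side Information} (BPFSI)\\
\textbf{Protocol}:\\
\hspace*{5mm}$\cK_0:=1$.\\
\hspace*{5mm}FOR $n=1,2,\ldots$:\\
\hspace*{10mm}Forecaster chooses $p_n\in(0,1)$ and $c_n\in\R^d$.\\
\hspace*{10mm}Skeptic chooses $M_n\in\R$.\\
\hspace*{10mm}Reality chooses $x_n\in\{0,1\}$.\\
\hspace*{10mm}$\cK_n:=\cK_{n-1}+M_n(x_n-p_n)$.
\end{quote}

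An event is a set of paths $p_1c_1x_1p_2c_2x_2\dots$. Skeptic can {\em weakly
force} an event if he has a strategy whose capital is never negative and is
unbounded on every path outside the event. We write $E\Rightarrow E'$ for the
union of $E'$ and the complement of $E$. Constants in $O(\cdot)$ may depend on the
path, $\Delta X_n$ means $X_n-X_{n-1}$, and $X_n\asymp Y_n$ means $X_n=O(Y_n)$ and
$Y_n=O(X_n)$. Put
\[
\sigma_n=\sqrt{p_n(1-p_n)},\qquad y_n=\sigma_nc_n,\qquad \eps_n=(x_n-p_n)/\sigma_n,
\]
so that $\cS_n=\sum_{i\le n}y_i\eps_i$ and $\cV_n=\sum_{i\le n}y_iy_i'$.

\subsection{Martingales and honest plays}

A quantity of round $n$ is {\em predictable} if it is determined before $x_n$.
Let $\Ex_n$ denote the average over $x_n=1,0$ with weights $p_n,1-p_n$.
Martingales and conditional variances refer to $\Ex_n$. A function of $x_n$ with
average zero is a multiple of $x_n-p_n$. Hence every non-negative martingale is a
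multiple of a capital process, and every non-negative supermartingale is dominated
by such a multiple. A countable sum of non-negative martingales with summable
initial values is finite on every path and is again a martingale. In particular,
countably many events that can be weakly forced can be weakly forced together.

In an {\em honest play} Forecaster follows a fixed rule, possibly tossing his own
coins, and Reality draws $x_n=1$ with conditional probability $p_n$. A
non-negative capital process is then almost surely bounded. So an event that
Skeptic can weakly force holds almost surely in every honest play.

The next lemma is standard (cf.\ \cite{SV}, \cite{MT}).

\begin{lemma}
\label{lem:scalar}
Let $b_n$ be predictable, $N_n=\sum_{i\le n}b_i\eps_i$, $W_n=\sum_{i\le n}b_i^2$
and $R_n=3+\sqrt{W_n}+\max_{i\le n}|b_i|/\sigma_i$. Skeptic can weakly force
\[
N_n=O\big((1+W_n)^{2/3}\big)\qquad\text{and}\qquad N_n=O(R_n\log\log R_n).
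\]
\end{lemma}

\begin{proof}
Let $Z_n=\sum_{i\le n}b_i\eps_i(1+W_i)^{-2/3}$. The martingale
$3+Z_n^2-\sum_{i\le n}b_i^2(1+W_i)^{-4/3}$ is at least $Z_n^2$. If $Z_n$ is
bounded, summation by parts gives the first bound.

For $j\ge1$ stop the two processes $\exp(\pm2^{-j}N_n-4^{-j}W_n)$ just before the
first round with $|b_n|/\sigma_n>2^j$. They are supermartingales, because
$e^x\le1+x+x^2$ for $|x|\le1$. Add them with weights $j^{-2}$. If the sum is
bounded, then $2^{-j}|N_n|\le2\log j+O(1)$ whenever $R_n\le2^j$. The least such
$j$ gives the second bound.
\end{proof}

\subsection{Triangular decomposition of the information matrix}

Let $n_0$ be the first round with $\cV_n$ non-singular. For $n\ge n_0$ write
\[
\cV_n=L_n\Lambda_nL_n',\qquad T_n=L_n^{-1}\cS_n,
\]
where $L_n$ is lower triangular with unit diagonal and
$\Lambda_n=\diag(\Lambda_{1,n},\dots,\Lambda_{d,n})$. We call the $\Lambda_{k,n}$
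the {\em pivots}. A superscript $(k)$ indicates that only the first $k$
coordinates of the side information are used. Then
\begin{equation}
\label{eq:pivot}
\Lambda_{k,n}=\frac{\det\cV_n^{(k)}}{\det\cV_n^{(k-1)}}
=\min\{\theta'\cV_n\theta:\ \theta_k=1,\ \theta_j=0\text{ for }j>k\}
\end{equation}
is the information in the $k$th coordinate that is not explained by the earlier
ones. With $Q_n=\cS_n'\cV_n^{-1}\cS_n$ and $D_n=\log\det\cV_n$ we have
\[
Q_n^{(k)}=\sum_{j\le k}\frac{T_{j,n}^2}{\Lambda_{j,n}},\qquad
D_n^{(k)}=\sum_{j\le k}\log\Lambda_{j,n},\qquad
(\cV_n^{-1}\cS_n)_d=\frac{T_{d,n}}{\Lambda_{d,n}}.
\]
For $n>n_0$ let $\tilde y_n=L_{n-1}^{-1}y_n$ and define the predictable quantities
\begin{gather*}
g_{k,n}=\Big(1+\sum_{j\le k}\frac{\tilde y_{j,n}^2}{\Lambda_{j,n-1}}\Big)^{-1}
=\frac{\det\cV_{n-1}^{(k)}}{\det\cV_n^{(k)}},\\
w_{k,n}=\sqrt{g_{k-1,n}}\,\tilde y_{k,n},\qquad
e_{k,n}=\sqrt{g_{k,n}}\sum_{j\le k}\frac{\tilde y_{j,n}T_{j,n-1}}{\Lambda_{j,n-1}}.
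\end{gather*}
Here $g_{0,n}=1$ and $e_{0,n}=0$. For $n\le n_0$ we put $g_{k,n}=1$ and
$w_{k,n}=e_{k,n}=0$. Up to the factor $\sqrt{g_{k,n}}$, the number $e_{k,n}$ is
the least squares prediction of $\eps_n$ from the first $k$ coordinates.

We use the updating rule of recursive least squares (cf.\ \cite{GGMS},
\cite{LRW}). Let $P$ be a symmetric block matrix with $P_{11}$ positive definite.
Add $\binom{\alpha}{\beta}\binom{\alpha}{\beta}'$ to $P$, and put
$\tilde\beta=\beta-P_{21}P_{11}^{-1}\alpha$. Then
\begin{equation}
\label{eq:schur}
\Delta(P_{22}-P_{21}P_{11}^{-1}P_{12})
=\frac{\tilde\beta\tilde\beta'}{1+\alpha'P_{11}^{-1}\alpha},\qquad
\Delta(P_{21}P_{11}^{-1})=\tilde\beta\alpha'(P_{11}+\alpha\alpha')^{-1}.
\end{equation}

\begin{lemma}
\label{lem:rec}
For $n>n_0$ and $1\le k\le d$,
\begin{gather}
\Delta\Lambda_{k,n}=w_{k,n}^2,\qquad
\Delta T_{k,n}=w_{k,n}\big(\sqrt{g_{k-1,n}}\,\eps_n-e_{k-1,n}\big),\label{eq:recT}\\
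\Delta Q_n^{(k)}=\eps_n^2-\big(\sqrt{g_{k,n}}\,\eps_n-e_{k,n}\big)^2,\label{eq:recQ}\\
e_{k,n}=\sqrt{\frac{\Lambda_{k,n-1}}{\Lambda_{k,n}}}
\Big(e_{k-1,n}+\frac{w_{k,n}T_{k,n-1}}{\Lambda_{k,n-1}}\Big).\label{eq:rece}
\end{gather}
Moreover $L_n=L_{n-1}(I+F_n)$, where $F_n$ is strictly lower triangular with
$(k,j)$ entry $g_{j-1,n}\tilde y_{j,n}\tilde y_{k,n}/\Lambda_{j,n}$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:schur} to $\sum_{i<n}\binom{y_i}{\eps_i}\binom{y_i}{\eps_i}'$,
with the first $k-1$ coordinates as the first block. The first row of the Schur
complement begins with $\Lambda_{k,n-1}$ and ends with $T_{k,n-1}$. The vector
$\sqrt{g_{k-1,n}}\,\tilde\beta$ begins with $w_{k,n}$ and ends with
$\sqrt{g_{k-1,n}}\,\eps_n-e_{k-1,n}$. This gives \eqref{eq:recT}. With $k$
coordinates in the first block, the last diagonal entry of the Schur complement is
$\sum_{i<n}\eps_i^2-Q_{n-1}^{(k)}$, which gives \eqref{eq:recQ}. Equation
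\eqref{eq:rece} follows from $g_{k,n}/g_{k-1,n}=\Lambda_{k,n-1}/\Lambda_{k,n}$.
Finally $\cV_n=L_{n-1}(\Lambda_{n-1}+\tilde y_n\tilde y_n')L_{n-1}'$, and
\eqref{eq:schur} with $P=\Lambda_{n-1}$ shows that $I+F_n$ is the triangular
factor of the middle matrix.
\end{proof}

Summing \eqref{eq:recT}, we get for $n\ge n_0$
\begin{equation}
\label{eq:T}
T_{k,n}=T_{k,n_0}+N_{k,n}-\sum_{i\le n}w_{k,i}e_{k-1,i},\qquad
N_{k,n}=\sum_{i\le n}w_{k,i}\sqrt{g_{k-1,i}}\,\eps_i .
\end{equation}
The pivots determine $|w_{k,i}|$, but the sign of $w_{k,i}$ is left to Forecaster,
who knows $e_{k-1,i}$. All our results measure what he can gain from this freedom.

\section{A criterion for the usual form of the strong law}
\label{sec:usual}

A {\em profile} is a fixed array $a=(a_{k,n})$, $1\le k\le d$, $n\ge1$, of
non-negative numbers such that
\[
a_{k,n}=0\ \ (n\le d),\qquad A_{k,n}:=1+\sum_{i\le n}a_{k,i}\to\infty,\qquad
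A_{k,n}\le2A_{k,n-1}.
\]
No other regularity is assumed. Let $E_a$ be the event that $n_0<\infty$ and, for
every $k$,
\[
\Delta\Lambda_{k,n}=O(a_{k,n})\quad\text{and}\quad A_{k,n}=O(\Lambda_{k,n})
\qquad(n\to\infty).
\]
We call the profile {\em separated} if it is bounded and
$\sum_n\sqrt{a_{j,n}a_{k,n}}/A_{j,n}<\infty$ for all $j<k$.
Starting from $f_{0,n}=0$, define for $k=1,\dots,d$
\begin{equation}
\label{eq:B}
B_{k,n}=\sum_{i\le n}\sqrt{a_{k,i}}\,f_{k-1,i},\qquad
f_{k,n}=f_{k-1,n}+\sqrt{a_{k,n}}\,\frac{\sqrt{A_{k,n-1}}+B_{k,n-1}}{A_{k,n-1}}.
\end{equation}
Thus $B_{1,n}=0$ and $B_{2,n}=\sum_{i\le n}\sqrt{a_{2,i}\,a_{1,i}/A_{1,i-1}}$.

\begin{theorem}
\label{thm:usual}
Let $a$ be a profile.
\begin{itemize}
\item[{\rm(a)}] Skeptic can weakly force $E_a\Rightarrow(\cV_n^{-1}\cS_n)_d\to0$
if and only if $B_{d,n}=o(A_{d,n})$.
\item[{\rm(b)}] If $a$ is separated, Skeptic can weakly force
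$E_a\Rightarrow\cV_n^{-1}\cS_n\to0$ if and only if $B_{k,n}=o(A_{k,n})$ for every $k$.
\end{itemize}
If the condition in {\rm(a)} or {\rm(b)} fails, the convergence fails with
positive probability in an honest play with $p_n\equiv1/2$ all of whose paths lie
in $E_a$. In case {\rm(b)} these paths also satisfy {\rm i)} and {\rm iii)}.
\end{theorem}

The proof occupies the next two subsections.

\subsection{Skeptic's strategy}

\begin{proposition}
\label{prop:upper}
For each $k$, Skeptic can weakly force
$E_a\Rightarrow T_{k,n}=O(B_{k,n}+A_{k,n}^{2/3})$.
\end{proposition}

\begin{proof}
It suffices to treat, for each integer $K\ge1$, the paths of $E_a$ on which
$w_{j,n}^2\le Ka_{j,n}$ for all $j$ and all large $n$. On an arbitrary path define
\[
\bar N_{j,n}=K^{-1/2}\sum_{i\le n}\mathbf{1}\{w_{j,i}^2\le Ka_{j,i}\}\,\Delta N_{j,i},
\qquad Y_{j,n}=\sqrt{A_{j,n}+\bar N_{j,n}^2}.
\]
The conditional variance of $\Delta\bar N_{j,n}$ is at most $a_{j,n}$. Define
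$\tilde B_{j,n}$ and $\tilde f_{j,n}$ by the recursion \eqref{eq:B}, with
$Y_{j,n-1}$ in place of $\sqrt{A_{j,n-1}}$ in the numerator. On the paths under
consideration, \eqref{eq:T}, \eqref{eq:rece} and induction on $j$ give
\[
T_{j,n}=O(Y_{j,n}+\tilde B_{j,n}),\qquad e_{j,n}=O(\tilde f_{j,n}).
\]
Finitely many initial terms are absorbed here because $Y_{j,n}\ge1$. By Lemma
\ref{lem:scalar}, Skeptic can weakly force $Y_{k,n}=O(A_{k,n}^{2/3})$. It remains
to bound $\tilde B_{k,n}$.

Define the lower triangular operators and the sequences
\[
(H_jf)_n=\frac{\sqrt{a_{j,n}}}{A_{j,n-1}}\sum_{i<n}\sqrt{a_{j,i}}\,f_i,\qquad
s_{j,n}=\sqrt{\frac{a_{j,n}}{A_{j,n-1}}},\qquad
\tilde s_{j,n}=\frac{\sqrt{a_{j,n}}\,Y_{j,n-1}}{A_{j,n-1}} .
\]
Then $f_j=(I+H_j)f_{j-1}+s_j$ and $\tilde f_j=(I+H_j)\tilde f_{j-1}+\tilde s_j$.
The weighted Hardy inequality \cite{Copson} states that for positive weights $a_n$
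\[
\sum_na_n\Big(\frac{a_1v_1+\dots+a_nv_n}{a_1+\dots+a_n}\Big)^2\le4\sum_na_nv_n^2 .
\]
Omitting zero weights and using $A_{j,n}\le2A_{j,n-1}$, we see that $H_j$ has norm
at most $4$ on $\ell^2$.

Next we split $Y_{j,n}$ into a drift and a martingale. We have
\[
\Ex_nY_{j,n}\le\sqrt{Y_{j,n-1}^2+2a_{j,n}}
\le Y_{j,n-1}+\frac{a_{j,n}}{\sqrt{A_{j,n-1}}}
\le Y_{j,n-1}+3\big(\sqrt{A_{j,n}}-\sqrt{A_{j,n-1}}\big).
\]
Since $Y_{j,n}$ is a $1$-Lipschitz function of $\bar N_{j,n}$, we can write
$Y_{j,n}-\Ex_nY_{j,n}=\sqrt{a_{j,n}}\,\eta_{j,n}$ with $\Ex_n\eta_{j,n}=0$ and
$\Ex_n\eta_{j,n}^2\le1$. Thus
$Y_{j,n}\le3\sqrt{A_{j,n}}+\sum_{i\le n}\sqrt{a_{j,i}}\,\eta_{j,i}$, and so
$\tilde s_j\le3s_j+H_j\eta_j$ termwise. The operators $H_j$ have non-negative
entries. Therefore
\[
\tilde f_{k-1}\le3f_{k-1}+\sum_{j<k}G_j\eta_j,\qquad
G_j=(I+H_{k-1})\cdots(I+H_{j+1})H_j,\qquad \|G_j\|\le5^d .
\]
Multiply the $i$th term by $\sqrt{a_{k,i}}$ and sum over $i\le m$. This gives
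\[
\tilde B_{k,m}\le3B_{k,m}+X^m_m,\qquad
X^m_n=\sum_{i\le\min(n,m)}\ \sum_{j<k}\omega^m_{j,i}\,\eta_{j,i},
\]
where $\omega^m_j$ is the image of $(\sqrt{a_{k,i}}\,\mathbf{1}\{i\le m\})_i$
under the adjoint of $G_j$. These coefficients do not depend on the path, and
$\|\omega_j^m\|^2\le25^dA_{k,m}$. So $X^m$ is a martingale whose accumulated
conditional variance $\langle X^m\rangle_n$ never exceeds $CA_{k,m}$, where
$C=d^2\,25^d$. Consequently
\[
CA_{k,m}+(X^m_n)^2-\langle X^m\rangle_n
\]
is a martingale which is at least $(X_n^m)^2$.

For $l\ge0$ let $m_l$ be the last $m$ with $B_{k,m}+A_{k,m}^{2/3}\le2^l$. Add the
above martingales for $m=m_l$ with weights $4^{-l}$. The initial values are
summable, since $A_{k,m_l}\le2^{3l/2}$. Where the sum is bounded we have
$X^{m_l}_{m_l}=O(2^l)$, and hence $\tilde B_{k,m_l}=O(2^l)$. As $\tilde B_{k,n}$
is non-decreasing in $n$, it follows that
$\tilde B_{k,n}=O(B_{k,n}+A_{k,n}^{2/3})$.
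\end{proof}

\subsection{Forecaster's strategy}

By \eqref{eq:T}, Forecaster increases $T_{k,n}$ by giving $w_{k,n}$ the sign
opposite to $e_{k-1,n}$. If he always does so, the two terms in \eqref{eq:rece}
may cancel and leave little for the next coordinate. We therefore let him do so
with probability $2/3$.

\begin{proposition}
\label{prop:lower}
There is a $\delta>0$, depending only on $d$, such that every profile admits an
honest play with $p_n\equiv1/2$ in which, for all $k$ and all $n\ge d$,
\[
\Lambda_{k,n}=A_{k,n},\qquad
\Pr\Big(|T_{k,n}|\ge\delta\big(\sqrt{A_{k,n}}+B_{k,n}\big)\Big)\ge\delta .
\]
\end{proposition}

\begin{proof}
Here $\eps_n=\pm1$ and $c_n=2y_n$. Let $y_1,\dots,y_d$ be the standard basis, so
that $n_0=d$, $\Lambda_{k,d}=1$ and $T_{k,d}=\eps_k$. Let $\chi_{k,n}$ be
independent coins, equal to $1$ with probability $2/3$ and to $-1$ otherwise. In
round $n>d$ Forecaster chooses $\tilde y_{1,n},\dots,\tilde y_{d,n}$ in this order
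so that
\[
w_{k,n}=-\chi_{k,n}\sgn(e_{k-1,n})\sqrt{a_{k,n}},\qquad \sgn0:=1 .
\]
This is possible because $g_{k-1,n}$ and $e_{k-1,n}$ involve only the earlier
coordinates. Then $\Lambda_{k,n}=A_{k,n}$, the $g_{k,n}$ are non-random numbers in
$[2^{-d},1]$, and
\[
T_{k,n}=Z_{k,n}+\sum_{i\le n}\sqrt{a_{k,i}}\,\chi_{k,i}|e_{k-1,i}|,\qquad
Z_{k,n}=\eps_k+N_{k,n}.
\]
Multiplying the $\eps_i$ by predictable signs leaves them independent and
symmetric. So $Z_{k,n}$ is a sum of independent signs with non-random
coefficients, and its variance lies between $2^{-d}A_{k,n}$ and $A_{k,n}$.
Minkowski's inequality, \eqref{eq:rece} and induction on $k$ give
\begin{equation}
\label{eq:L2}
(\Ex T_{k,n}^2)^{1/2}\le\sqrt{A_{k,n}}+B_{k,n},\qquad (\Ex e_{k,n}^2)^{1/2}\le f_{k,n}.
\end{equation}

We turn to lower bounds for the first moments. From
$\Ex Z_{k,n}^4\le3(\Ex Z_{k,n}^2)^2$ and H\"older's inequality,
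$\Ex|Z_{k,n}|\ge(2^{-d}A_{k,n}/3)^{1/2}$. Put
$\mu=\sum_{i\le n}\sqrt{a_{k,i}}\,\Ex|e_{k-1,i}|$. As $\chi_{k,i}$ is independent
of $e_{k-1,i}$, we have $\Ex|T_{k,n}|\ge\Ex T_{k,n}=\mu/3$. Also
$\Ex|T_{k,n}|\ge\Ex|Z_{k,n}|-\mu$. Adding six times the first inequality to the
second,
\[
7\,\Ex|T_{k,n}|\ge\Ex|Z_{k,n}|+\sum_{i\le n}\sqrt{a_{k,i}}\,\Ex|e_{k-1,i}| .
\]
Given everything that precedes $\chi_{k,n}$, the two terms in \eqref{eq:rece} have
a non-negative product with probability at least $1/3$. Hence for $n>d$
\[
3\sqrt2\;\Ex|e_{k,n}|\ge\Ex|e_{k-1,n}|+\frac{\sqrt{a_{k,n}}\;\Ex|T_{k,n-1}|}{A_{k,n-1}} .
\]
Compare the last two displays with \eqref{eq:B}. Induction on $k$ yields a
$\delta_1>0$, depending only on $d$, with $\Ex|e_{k,n}|\ge\delta_1f_{k,n}$ and
$\Ex|T_{k,n}|\ge\delta_1(\sqrt{A_{k,n}}+B_{k,n})$. By \eqref{eq:L2} and the
Paley--Zygmund inequality, $|T_{k,n}|\ge\Ex|T_{k,n}|/2$ with probability at least
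$\delta_1^2/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:usual}]
If $B_{k,n}=o(A_{k,n})$, then by Proposition \ref{prop:upper} Skeptic can weakly
force $E_a\Rightarrow T_{k,n}/\Lambda_{k,n}\to0$. Otherwise
$B_{k,n}\ge\epsilon A_{k,n}$ for some $\epsilon>0$ and infinitely many $n$. In the
play of Proposition \ref{prop:lower}, Fatou's lemma then shows that
$|T_{k,n}|/\Lambda_{k,n}\ge\delta\epsilon$ infinitely often with probability at
least $\delta$. The case $k=d$ is (a).

Now let $a$ be separated and take a path in $E_a$. The ratios
$\Lambda_{k,n}/\Lambda_{k,n-1}$ are bounded, so the $g_{k,n}$ stay away from $0$
and $\tilde y_{k,n}=O(\sqrt{a_{k,n}})$. By Lemma \ref{lem:rec},
$\sum_n\|F_n\|<\infty$, and $L_n$ converges to a triangular matrix with unit
diagonal. Hence $\cV_n^{-1}\cS_n=(L_n')^{-1}\Lambda_n^{-1}T_n$ tends to $0$ if and
only if every $T_{k,n}/\Lambda_{k,n}$ does. This proves (b). The convergence of
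$L_n$ also shows that the eigenvalues have the same orders as the pivots arranged
by size, which gives i). Finally $y_n=L_{n-1}\tilde y_n$ is bounded, which gives
iii) when $p_n\equiv1/2$.
\end{proof}

\section{The constant in the precise form of the strong law}
\label{sec:precise}

Let $E_0$ be the event that i) and iii) hold. On $E_0$, for $n>n_0$,
\begin{equation}
\label{eq:leverage}
1-g_{k,n}\le1-g_{d,n}=y_n'\cV_n^{-1}y_n\le\sigma_n^2\|c_n\|^2/\lambda_{d,n}=o(\sigma_n^2).
\end{equation}
So $D_n\to\infty$ and $\Delta D_n\to0$, and we can use $D_n$ as a clock. For a
sequence $X_n$ and large $t$, let $X(t)$ be its value at the last $n$ with
$D_n\le t$. Then $D(t)=t+o(1)$. Rounds with $\Delta D_n=0$ change neither $\cS_n$
nor $\cV_n$, so $Q(t)/t$ and $Q_n/D_n$ have the same upper and lower limits. For a
function $f$ defined for large $t$, write
\[
[f]_\tau=\frac1{\log\tau}\int_{t_0}^\tau f(t)\,\frac{dt}t
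\]
for its logarithmic average. The choice of $t_0$ is immaterial as $\tau\to\infty$.

A positive non-decreasing function $l$ has {\em index} $\gamma\in(0,\infty]$ if
$l(st)/l(t)\to s^\gamma$ as $t\to\infty$ for every $s\in(0,1]$. Here $s^\infty=0$
for $s<1$ and $1^\infty=1$. This is regular variation if $\gamma<\infty$ and rapid
variation if $\gamma=\infty$. In both cases $\log l(t)/\log t\to\gamma$. We call
$\gamma=(\gamma_1,\dots,\gamma_d)$ {\em admissible} if for some $1\le r\le d$
\[
\infty=\gamma_1=\dots=\gamma_r>\gamma_{r+1}>\dots>\gamma_d>0 .
\]
The requirement $\gamma_1=\infty$ is no restriction, since
$\lambda_{1,n}\ge e^{D_n/d}$. Let $E_\gamma$ be the set of paths in $E_0$ on which
$\lambda_k(t)$ has index $\gamma_k$ for every $k$, and put
\[
\kappa(\gamma)=1-\prod_{k=r+1}^d\Big(\frac{\gamma_k-1}{\gamma_k+1}\Big)^2 .
\]
Under ii) all indices are infinite, so that $r=d$ and $\kappa(\gamma)=0$.

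\begin{theorem}
\label{thm:main}
Skeptic can weakly force that, for every admissible $\gamma$, the event $E_\gamma$
implies the following.
\begin{itemize}
\item[{\rm(a)}]
$\displaystyle\liminf_n\frac{\cS_n'\cV_n^{-1}\cS_n}{\log\det\cV_n}
\le\limsup_{\tau\to\infty}\,[Q(t)/t]_\tau\le\kappa(\gamma)$.
\item[{\rm(b)}] If at most one index is finite, in particular if $d=2$, then
$\displaystyle\limsup_n\frac{\cS_n'\cV_n^{-1}\cS_n}{\log\det\cV_n}\le\kappa(\gamma)$.
\item[{\rm(c)}] If no index equals $1$, then
$\displaystyle\limsup_n\frac{\cS_n'\cV_n^{-1}\cS_n}{\log\det\cV_n}\le1-\delta(\gamma)$,
where $\delta(\gamma)>0$ depends only on $\gamma$.
\end{itemize}
\end{theorem}

\begin{theorem}
\label{thm:example}
For every admissible $\gamma$ there is an honest play with $p_n\equiv1/2$ and a
deterministic Forecaster in which, almost surely, $E_\gamma$ holds and
\[
\lim_n\frac{\cS_n'\cV_n^{-1}\cS_n}{\log\det\cV_n}=\kappa(\gamma).
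\]
In this play $\lambda_{k,n}\asymp n$ for $k\le r$ and
$\lambda_{k,n}\asymp(\log n)^{\gamma_k}$ for $k>r$, almost surely.
\end{theorem}

Thus no strategy of Skeptic can lower the constant in (a) or (b). Since
$\kappa(\gamma)=1$ when some index equals $1$, the hypothesis of (c) is also
necessary. We prove Theorem \ref{thm:main} in the next three subsections and
Theorem \ref{thm:example} in the fourth.

\subsection{Dividing the log-determinant among the coordinates}

Let $U_{k,n}=\sum_{i\le n}e_{k,i}^2$. The first assertion below is a
game-theoretic form of an identity of Wei \cite{Wei}, and its proof follows
\cite{LW} and \cite{Wei}. The higher conditional moments of $\eps_n$ need not be
bounded in our game, and \eqref{eq:leverage} takes the place of such a bound.

\begin{lemma}
\label{lem:energy}
Skeptic can weakly force that $E_0$ implies, for every $k$,
\[
Q_n^{(k)}+U_{k,n}=(1+o(1))D_n^{(k)}\qquad\text{and}\qquad
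N_{k,n}^2=o(\Lambda_{k,n}D_n).
\]
\end{lemma}

In particular \eqref{eq:precise} can be weakly forced without ii).

\begin{proof}
Put $h_n=1-g_{k,n}$. Since $\eps_n^2-1=(1-2p_n)\eps_n/\sigma_n$, equation
\eqref{eq:recQ} reads
\[
\Delta Q_n^{(k)}+e_{k,n}^2
=h_n+\frac{h_n(1-2p_n)}{\sigma_n}\,\eps_n+2\sqrt{g_{k,n}}\,e_{k,n}\eps_n .
\]
We have $\Delta D_n^{(k)}=-\log(1-h_n)$, $h_n\to0$ and $D_n^{(k)}\to\infty$.
Hence $\sum_{i\le n}h_i\sim D_n^{(k)}$. By \eqref{eq:leverage},
$h_n^2/\sigma_n^2=o(h_n)$. By Lemma \ref{lem:scalar}, the sums of the last two
terms are therefore $o(D_n^{(k)})$ and $O((1+U_{k,n})^{2/3})$. As $Q_n^{(k)}\ge0$,
we get $U_{k,n}=O(D_n^{(k)})$, and then the first assertion.

By \eqref{eq:leverage} again,
$w_{k,i}^2/\Lambda_{k,i}=1-g_{k,i}/g_{k-1,i}\le h_i=O(\sigma_i^2)$. So Lemma
\ref{lem:scalar} applies to $N_{k,n}$ with $R_n=O(\Lambda_{k,n}^{1/2})$. All
pivots are at least $\lambda_{d,n}$, whence $\log\Lambda_{k,n}\le D_n$ for large
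$n$. Thus $N_{k,n}^2=O(\Lambda_{k,n}\log^2D_n)$.
\end{proof}

\subsection{From eigenvalues to pivots}

\begin{lemma}
\label{lem:pivots}
For every path in $E_\gamma$ the coordinates can be reordered so that
$\Lambda_k(t)$ has index $\gamma_k$ for every $k$.
\end{lemma}

\begin{proof}
For $r\le k<d$ we have $\lambda_{k+1}(2t)/\lambda_k(t)=O(t^{-\epsilon})$ for some
$\epsilon>0$. For large $t$ let $\Pi_k(t)$ be the orthogonal projector onto the
span of the first $k$ eigenvectors of $\cV(t)$. If $t\le t_1\le2t$ and $\theta$ is
a unit vector with $\Pi_k(t_1)\theta=0$, then
\[
\lambda_k(t)\|\Pi_k(t)\theta\|^2\le\theta'\cV(t)\theta\le\theta'\cV(t_1)\theta
\le\lambda_{k+1}(2t).
\]
The two projectors have the same rank, so
$\|\Pi_k(t)-\Pi_k(t_1)\|=O(t^{-\epsilon/2})$. This is summable along $t=2^j$.
Hence the $\Pi_k(t)$ converge, and the ranges of their limits are nested. Take an
orthogonal matrix whose first $k$ columns span the $k$th range for each
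$r\le k<d$. Reorder its rows, that is, the coordinates, so that all its leading
principal minors $m_k$ are non-zero.

Apply the Cauchy--Binet formula to the spectral decomposition of $\cV(t)$. It
expresses $\det\cV^{(k)}(t)$ as a combination of products of $k$ eigenvalues with
coefficients in $[0,1]$. For $k\ge r$ the coefficient of
$\lambda_1\cdots\lambda_k$ tends to $m_k^2$, and all other products are of smaller
order. Thus
\begin{equation}
\label{eq:minors}
\det\cV^{(k)}(t)\sim m_k^2\,\lambda_1(t)\cdots\lambda_k(t)\qquad(r\le k\le d).
\end{equation}
By \eqref{eq:pivot} this proves the lemma for $k>r$.

For $k\le r$ we first show, by induction on $j\le r$, that for every $s\in(0,1)$
\begin{equation}
\label{eq:rapid}
\cV(st)\le o(1)\big(\cV(t)+\lambda_j(t)I\big)
\end{equation}
in the order of quadratic forms. For $j=1$ this follows from
$\lambda_1(st)=o(\lambda_1(t))$. Assume it for some $j<r$, and put
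$t_1=\sqrt s\,t$. Split a vector $\theta$ as $\theta_++\theta_-$, where $\theta_+$
is its projection onto the span of the first $j$ eigenvectors of $\cV(t_1)$. Then
$\lambda_j(t_1)\|\theta_+\|^2\le\theta_+'\cV(t_1)\theta_+\le\theta'\cV(t)\theta$.
The induction hypothesis, with $\sqrt s$ and $t_1$ in place of $s$ and $t$, gives
$\theta_+'\cV(st)\theta_+\le o(1)\,\theta'\cV(t)\theta$. Also
\[
\theta_-'\cV(st)\theta_-\le\lambda_{j+1}(t_1)\|\theta\|^2
=o(\lambda_{j+1}(t))\|\theta\|^2 .
\]
Together these give \eqref{eq:rapid} for $j+1$.

By interlacing, the $j$th eigenvalue of $\cV^{(r)}(t)$ is at most $\lambda_j(t)$.
With \eqref{eq:minors} this shows that the smallest one is at least a constant
multiple of $\lambda_r(t)$. So \eqref{eq:rapid} for $j=r$ yields
$\cV^{(r)}(st)\le o(1)\cV^{(r)}(t)$. By \eqref{eq:pivot},
$\Lambda_k(st)=o(\Lambda_k(t))$ for $k\le r$.
\end{proof}

\subsection{Bounding the share of each coordinate}

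\begin{proof}[Proof of Theorem \ref{thm:main}]
Skeptic weakly forces the event of Lemma \ref{lem:energy} for all $d!$ orderings
of the coordinates. Fix a path of $E_\gamma$ lying in all these events, and use
the ordering of Lemma \ref{lem:pivots}. Reordering changes neither $Q_n$ nor
$D_n$. Put
\[
z_k(t)=\frac{|T_k(t)|}{\sqrt{t\,\Lambda_k(t)}},\qquad u_k(t)=\frac{U_k(t)}t .
\]
By Lemma \ref{lem:energy},
\begin{equation}
\label{eq:balance}
u_k(t)+\sum_{j\le k}z_j(t)^2=D^{(k)}(t)/t+o(1)\le1+o(1).
\end{equation}
Fix a partition $0=s_0<s_1<\dots<s_J=1$. Cut the sum $\sum w_{k,i}e_{k-1,i}$ in
\eqref{eq:T} at the clock times $s_jt$ and apply the Cauchy--Schwarz inequality to
each piece. The other terms of \eqref{eq:T} are negligible by Lemma
\ref{lem:energy}, and $\Lambda_k$ has index $\gamma_k$. Hence
\begin{equation}
\label{eq:key}
z_k(t)\le\sum_{j=1}^J\sqrt{\big(s_j^{\gamma_k}-s_{j-1}^{\gamma_k}\big)\,
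\frac{U_{k-1}(s_jt)-U_{k-1}(s_{j-1}t)}t}+o(1),
\end{equation}
where $U_{k-1}(0)$ is read as $0$.

We first show by induction that $z_k\to0$ for $k\le r$. If this holds for all
smaller $k$, then \eqref{eq:balance} and the monotonicity of the pivots give
\[
U_{k-1}(t)-U_{k-1}(st)=D^{(k-1)}(t)-D^{(k-1)}(st)+o(t)\le(1-s)t+o(t).
\]
The partition $0<s<1$ in \eqref{eq:key} now gives $\limsup z_k^2\le1-s$, and we
let $s\uparrow1$. Since $\log\Lambda_k(t)=O(\log t)$ for $k>r$, we conclude from
\eqref{eq:balance} that
\begin{equation}
\label{eq:cascade}
u_r\to1,\qquad u_k=u_{k-1}-z_k^2+o(1)\ \ (k>r),\qquad Q(t)/t=1-u_d(t)+o(1).
\end{equation}
So each of the last $d-r$ coordinates takes a share $z_k^2$ of what the earlier
ones have left. If $r=d$ the theorem is proved. Otherwise fix $k>r$ and write
$z=z_k$, $u=u_{k-1}$ and $\nu=\gamma_k$.

\smallskip
{\it Proof of} (a) {\it and} (b). Fix $q\in(0,1)$ and put $\rho=q^{(1+\nu)/2}$ and
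$v(t)=u(t)-qu(qt)\ge0$. For the partition $0<q^J<\dots<q<1$, inequality
\eqref{eq:key} becomes
\[
z(t)\le\sqrt{1-q^\nu}\sum_{j=0}^{J-1}\rho^j\sqrt{v(q^jt)}+\rho^J+o(1).
\]
Square this and use the Cauchy--Schwarz inequality and $\limsup v\le1$. With a
constant $C$ independent of $J$,
\begin{equation}
\label{eq:square}
z(t)^2\le\frac{1-q^\nu}{1-\rho}\sum_{j=0}^{J-1}\rho^jv(q^jt)+C\rho^J+o(1).
\end{equation}
A dilation of $t$ changes the logarithmic average of a bounded function only by
$o(1)$. Hence $[v(q^jt)]_\tau=(1-q)[u]_\tau+o(1)$, and
\[
[z^2]_\tau\le\frac{(1-q^\nu)(1-q)}{(1-\rho)^2}\,[u]_\tau+C\rho^J+o(1).
\]
Let $J\to\infty$ and then $q\uparrow1$. The fraction tends to $4\nu/(1+\nu)^2$, so
by \eqref{eq:cascade}
\[
[u_k]_\tau\ge\Big(\frac{\gamma_k-1}{\gamma_k+1}\Big)^2[u_{k-1}]_\tau-o(1).
\]
Applying this for $k=r+1,\dots,d$ gives
$\liminf_\tau[u_d]_\tau\ge1-\kappa(\gamma)$. This is the second inequality of (a),
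and the first is immediate. If $k=d=r+1$, then $v\to1-q$. The same passage to the
limit, made directly in \eqref{eq:square}, gives
$\limsup z_d^2\le4\nu/(1+\nu)^2=\kappa(\gamma)$, which is (b).

\smallskip
{\it Proof of} (c). Suppose that $\nu\ne1$ and $\liminf u\ge\alpha>0$. Take the
partition $0<s<1$ with $s<\alpha$, and put $X=su(st)$ and $Y=u(t)-X$. By
\eqref{eq:key} and \eqref{eq:cascade},
\begin{align*}
u_k(t)&\ge X+Y-\Big(\sqrt{s^\nu X}+\sqrt{(1-s^\nu)Y}\Big)^2-o(1)\\
&=\Big(\sqrt{(1-s^\nu)X}-\sqrt{s^\nu Y}\Big)^2-o(1).
\end{align*}
Up to $o(1)$ we have $\alpha s\le X\le s$ and $\alpha-s\le Y\le1$. So, up to
$o(1)$, the absolute value of the last difference is at least
\[
\max\Big\{\sqrt{(1-s^\nu)\alpha s}-\sqrt{s^\nu},\ \sqrt{s^\nu(\alpha-s)}-\sqrt s\Big\}.
\]
For small $s$ the first entry is positive if $\nu>1$, and the second if $\nu<1$.
Hence $\liminf u_k$ is bounded below by a positive number depending only on
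$\alpha$ and $\nu$. Starting from $u_r\to1$ we obtain
$\liminf u_d\ge\delta(\gamma)>0$, which is (c).
\end{proof}

\subsection{Attaining the bound}
\label{subsec:attain}

In the example of Lai and Wei \cite{LW}, one covariate deviates from its past mean
by a fixed multiple of the mean of the past errors. We borrow this feedback, but
use several covariates, whose gains are different powers of $U_{r,n}$. The limit
is then computed by M\"untz's formula (Section 4.2 of \cite{BE}): for distinct
$b_k>-1/2$, the distance in $L^2(0,1)$ from the constant $1$ to the span of
finitely many powers $t^{b_k}$ is
\begin{equation}
\label{eq:muntz}
\prod_k\frac{|b_k|}{b_k+1}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:example}]
All asymptotic statements in this proof hold almost surely. Let $y_1,\dots,y_d$ be
the standard basis. For $n>d$ write $y_n=\binom{\alpha_n}{\beta_n}$, where
$\alpha_n$ runs cyclically through the standard basis of $\R^r$. Then
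$\cV_n^{(r)}$ is diagonal with entries $n/r+O(1)$. The quantities $e_n=e_{r,n}$,
$g_n=g_{r,n}$ and $U_n=U_{r,n}$ do not depend on the $\beta_i$. We have $g_n\to1$,
and Lemma \ref{lem:scalar} gives $e_n=O(n^{-1/3})$ and $Q_n^{(r)}=o(\log n)$.
Lemma \ref{lem:energy}, applied in dimension $r$, then gives
\[
U_n\sim r\log n .
\]
If $r=d$ the proof is complete, since then $\lambda_k(t)\sim e^{t/d}$.

Let $r<d$. Partition $\cV_n$ after its first $r$ coordinates. Let $\Gamma_n$ be
the lower left block multiplied by $(\cV_n^{(r)})^{-1}$, and let $\Sigma_n$ be the
Schur complement of $\cV_n^{(r)}$. Put $Z_n=(-\Gamma_n,\ I)\,\cS_n$, so that
$Q_n=Q_n^{(r)}+Z_n'\Sigma_n^{-1}Z_n$. Forecaster's rule is
\begin{equation}
\label{eq:rule}
\beta_n=\Gamma_{n-1}\alpha_n-\frac{e_n}{\sqrt{g_n}}\,\varphi(1+U_n),\qquad
\varphi(t)=\big(t^{(\gamma_k-1)/2}\big)_{r<k\le d}.
\end{equation}
By \eqref{eq:schur}, applied as in Lemma \ref{lem:rec},
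\[
\Delta\Sigma_n=\varphi(1+U_n)\varphi(1+U_n)'\,e_n^2,\qquad
\Delta Z_n=\varphi(1+U_n)\big(e_n^2-\sqrt{g_n}\,e_n\eps_n\big).
\]
Since $e_n^2=\Delta U_n\to0$, the terms containing $e_n^2$ add up to Riemann sums
of powers of $t$. By the second bound of Lemma \ref{lem:scalar}, the martingale
part of $Z_{k,n}$ is $O(U_n^{\gamma_k/2}\log\log U_n)$. With
$\Theta_n=\diag(U_n^{\gamma_k/2})_{k>r}$ we obtain
\[
\Theta_n^{-1}\Sigma_n\Theta_n^{-1}\to G=\int_0^1\varphi(t)\varphi(t)'\,dt,\qquad
U_n^{-1/2}\Theta_n^{-1}Z_n\to\mu=\int_0^1\varphi(t)\,dt .
\]
The matrix $G$ is positive definite because the indices are distinct. It follows
that $D_n=r\log n+O(\log\log n)\sim U_n$ and $Q_n/D_n\to\mu'G^{-1}\mu$. This limit
is the squared norm of the projection of the constant $1$ onto the span of the
components of $\varphi$ in $L^2(0,1)$. By \eqref{eq:muntz} with
$b_k=(\gamma_k-1)/2$, it equals $\kappa(\gamma)$.

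It remains to verify $E_\gamma$. The last term of \eqref{eq:rule} is
$O(n^{-1/4})$, so $\Delta\Gamma_n=O(n^{-5/4})$ by \eqref{eq:schur}. Hence
$\Gamma_n$ converges and $c_n=2y_n$ is bounded. The unit triangular factor
$\hat L_n$ and the pivots of $\Theta_n^{-1}\Sigma_n\Theta_n^{-1}$ converge to
those of $G$. Therefore $\Lambda_{k,n}/U_n^{\gamma_k}$ has a positive limit for
$k>r$. Also
\[
L_n=\begin{pmatrix}I&0\\ \Gamma_n&\Theta_n\hat L_n\Theta_n^{-1}\end{pmatrix}
\]
converges, its lower right block tending to $I$ because the indices decrease.
Thus $\lambda_{k,n}\asymp\Lambda_{k,n}$ for every $k$. In particular i) holds. For
$k\le r$ we get $\log\lambda_k(t)\sim t/r$, so these indices are infinite.

Finally, $\lambda_{1,n}\cdots\lambda_{k,n}$ is the operator norm of the exterior
power
\[
\wedge^k\cV_n=(\wedge^kL_n)(\wedge^k\Lambda_n)(\wedge^kL_n)' .
\]
For $k\ge r$ all diagonal entries of $\wedge^k\Lambda_n$ other than
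$\Lambda_{1,n}\cdots\Lambda_{k,n}$ are of smaller order than it. So the ratio of
$\lambda_{1,n}\cdots\lambda_{k,n}$ to $\Lambda_{1,n}\cdots\Lambda_{k,n}$ has a
positive limit. For $k>r$ it follows that $\lambda_k(t)/t^{\gamma_k}$ has a
positive limit, and $\lambda_k$ has index $\gamma_k$.
\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Some profiles}

In the following four cases $a_{1,n}=1$, and all formulas refer to $n>d$. Each
profile is separated. So Theorem \ref{thm:usual}(b) applies, and on $E_a$ the
eigenvalues have the orders of the $A_{k,n}$. For $d=2$ the criterion is
\eqref{eq:planar} with $a_n=a_{2,n}$.

\begin{itemize}
\item Case 1: $d=2$ and $a_{2,n}=1/n$. Both sums in \eqref{eq:planar} are
asymptotic to $\log n$, and \eqref{eq:usual} cannot be weakly forced. These are
the eigenvalue orders of the example in \cite{LW}.

\item Case 2: $d=2$, and $a_{2,n}$ is the indicator of an infinite set of powers
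of $2$. Then $B_{2,n}$ is bounded and \eqref{eq:usual} can be weakly forced. If we
take all powers of $2$, the eigenvalues have the same orders as in Case 1. With
sparser sets $\lambda_{2,n}$ diverges arbitrarily slowly, while
$\lambda_{1,n}\asymp n$.

\item Case 3: $d=3$ and $a_{2,n}=(\log n)/n$. For $j=2,4,8,\dots$ let
$a_{3,n}=1/j$ on the block $2^j<n\le2^j+j$, and let $a_{3,n}=0$ elsewhere. Then
$A_{2,n}\asymp(\log n)^2$, $B_{2,n}\asymp(\log n)^{3/2}$ and
$f_{2,n}\asymp n^{-1/2}$. So $B_{3,n}$ is bounded, and \eqref{eq:usual} can be
weakly forced.

\item Case 4: as Case 3, but with $a_{2,n}$ raised to $1$ on the blocks. This adds
only $O(\log n)$ to $A_{2,n}$ and $O(1)$ to $B_{2,n}$. But now
$f_{2,n}\asymp j^{-1/2}$ on the block of length $j$. Each block adds $1$ to
$A_{3,n}$ and an amount of order $1$ to $B_{3,n}$, so \eqref{eq:usual} cannot be
weakly forced.
\end{itemize}

Cases 3 and 4 show that an asymptotically negligible amount of additional
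information in one coordinate can destroy the law in another.

\subsection{The forecast as its own side information}

Consider $c_n=(1,\ell_n)'$ with $\ell_n=\log(p_n/(1-p_n))$, as in Strategy 2 of
\cite{KLTT}. Forecaster's only move is now $p_n$, but he can still attain the
bound.

\begin{proposition}
\label{prop:logit}
Let $0<\nu<\infty$ and $b\ne0$. There is an honest play with $c_n=(1,\ell_n)'$ in
which, almost surely, $E_{(\infty,\nu)}$ holds and $Q_n/D_n\to4\nu/(1+\nu)^2$.
If $\nu=1$, then in addition $(\cV_n^{-1}\cS_n)_2\to b$ almost surely.
\end{proposition}

\begin{proof}
Let $W_n=\Lambda_{1,n}=\sum_{i\le n}\sigma_i^2$, and let $\Gamma_n$ be the mean of
$\ell_1,\dots,\ell_n$ with weights $\sigma_i^2$. Put $\ell_1=0$, $\ell_2=1$ and,
for $n>2$,
\[
\ell_n=\Gamma_{n-1}-\phi_n\frac{T_{1,n-1}}{W_{n-1}},\qquad
\phi_n=b^{-1}\big(\log(2+W_{n-1})\big)^{(\nu-1)/2}.
\]
Then $w_{2,n}=-\phi_ne_{1,n}$. By Lemma \ref{lem:scalar}, almost surely
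$\ell_n-\Gamma_{n-1}=O(W_n^{-1/4})$. Hence
$\Delta\Gamma_n=O(W_n^{-5/4}\Delta W_n)$, which is summable. So $\Gamma_n$
converges, $\ell_n$ is bounded, $\sigma_n$ stays away from $0$ and $W_n\asymp n$.
Lemmas \ref{lem:scalar} and \ref{lem:energy} in dimension one give
$U_{1,n}\sim\log n$, and thus $\phi_n\sim b^{-1}U_{1,n}^{(\nu-1)/2}$. The
computation of Section \ref{subsec:attain} now yields
\[
\Lambda_{2,n}\sim\frac{(\log n)^\nu}{b^2\nu},\qquad
T_{2,n}\sim\frac{2(\log n)^{(\nu+1)/2}}{b(\nu+1)} .
\]
These give both limits. Since $L_n$ converges, $E_{(\infty,\nu)}$ is verified as
in that section.
\end{proof}

The number $1+(\cV_n^{-1}\cS_n)_2$ is the one-step estimate of the coefficient of
the log odds in the logistic model. For $\nu=1$ and $b=1/2$ it tends to $1.5$,
although every forecast is correct. This is about the hindsight value reported in
\cite{KLTT} for the Japan Meteorological Agency. It does not put their finding in
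doubt, since their betting strategy also made money. It shows that against an
adaptive forecaster this estimate is not evidence by itself.

\subsection{The upper limit with two finite indices}
\label{subsec:two}

The restriction in Theorem \ref{thm:main}(b) cannot be removed. Take $d=3$, $r=1$
and $\gamma_3<\gamma_2<1$. In the notation of Section \ref{subsec:attain}, let
$\psi=\mu'G^{-1}\varphi$ be the projection of $1$, so that
$\int_0^1\psi=\int_0^1\psi^2=\kappa(\gamma)$.

The function $1-\psi$ changes sign at least twice in $(0,1)$. Otherwise some
combination of the two powers in $\varphi$ would have the same sign as $1-\psi$
almost everywhere, contrary to orthogonality. By Descartes' rule of signs, the
three coefficients of $1-\psi$ alternate. The constant term has the largest
exponent, so $1-\psi\to+\infty$ as $t\downarrow0$. Hence $\psi<0$ on an interval
$(s_1,s_2)$ with $0<s_1<s_2<1$.

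Choose $t_j$ with $t_{j+1}/t_j\to\infty$, and in \eqref{eq:rule} replace $\varphi$
by $-\varphi$ on the intervals $(s_1t_j,s_2t_j)$. This affects neither $\Sigma_n$
nor the verification of $E_\gamma$. Let $\chi$ equal $-1$ on $(s_1,s_2)$ and $1$
elsewhere. Along the rounds in which $U_n$ first exceeds $t_j$, the limit $\mu$ is
replaced by $\tilde\mu=\int_0^1\chi\varphi$. Therefore, almost surely,
\[
\limsup_n\frac{Q_n}{D_n}\ge\tilde\mu'G^{-1}\tilde\mu
\ge\frac{\big(\int_0^1\chi\psi\big)^2}{\int_0^1\psi^2}>\kappa(\gamma).
\]

\section{Summary and discussion}
\label{sec:summary}

We replaced the bounded condition number of \cite{KLTT} by prescribed growth of
the information matrix. For a prescribed profile of the pivots we found the exact
condition for the usual strong law in the last coordinate, and in all coordinates
when the profile is separated. For bounded side information and admissible indices
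we found the exact constant for the lower limit and the logarithmic average in the
precise law.

Several questions remain open. With two or more finite indices, none equal to $1$,
we have not determined the best constant for the upper limit. It is at least
$\kappa(\gamma)$ and less than $1$, and by Section \ref{subsec:two} it can exceed
$\kappa(\gamma)$. We have not treated repeated finite indices or the index $0$.
Nor have we found a criterion for the whole vector when the profile is not
separated.

Finally, our forcing strategies were built for the proofs. It would be useful to
know whether a Bayesian logistic strategy, perhaps restarted at suitable times,
also attains the constant $\kappa(\gamma)$.

\end{document}
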